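# Sharp Approximation Thresholds for Nonsmooth Regularized Finite Sum Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal methods for a smooth loss plus a nonconvex regularizer come with stationarity guarantees, which say little about the accuracy or sparsity of the resulting model. We determine the best guarantee on the objective value that can be achieved in polynomial time. The answer is a variational formula, valid for every block-separable lower semi-continuous regularizer under mild growth and computability conditions. For quadratic losses, it is attained by one proximal gradient step from a suitable random point, and any improvement is NP-hard. A second formula plays the same role for general smooth losses.

In particular, for least squares with condition number $\kappa$ and any $\alpha<\kappa$, it is NP-hard to match the best $k$-sparse loss with $\alpha k$ nonzeros, whereas $\lceil\kappa k\rceil$ nonzeros suffice. This proves a conjecture of Axiotis and Sviridenko, with the sharp constant, assuming only $\mathrm{NP}\ne\mathrm{RP}$. The previous proof required the Small-Set Expansion Hypothesis. We also find the exact thresholds for $\ell_p$ penalties and for quantization.

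## 1 Introduction

Training a sparse or quantized model leads to the problem

$$
\min_x\ F(x):=f(x)+\mathcal R(x),\qquad f(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad \mathcal R(x):=\sum_{j=1}^n r(x_j). \tag{1}
$$

Each block $x_j$ lies in $\mathbb R^d$ for a fixed $d$, and $r$ may be nonconvex, discontinuous and extended-valued. The curvature of $f$ lies between two fixed numbers $\mu<L$, where $\mu$ may be negative. When $\mu>0$, we write $\kappa:=L/\mu$.

We ask how good a solution an efficient method can promise. It is common to allow the method a larger model than the benchmark, so we charge it a second regularizer $\tilde{\mathcal R}(x):=\sum_j\tilde r(x_j)$ and set $\tilde F:=f+\tilde{\mathcal R}$. A method has *gap* $\gamma$ on a class of losses if, for every loss in the class, its output satisfies

$$
\mathbb E\,\tilde F(x)\le \min F+\gamma n. \tag{2}
$$

The choice $\tilde r=r$ gives ordinary additive approximation. If $r$ counts nonzeros and $\tilde r=r/\alpha$, the method may spend $\alpha$ weights for each weight of the benchmark.

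This paper establishes

1. the exact polynomial-time threshold $\Gamma_Q$ for the gap on quadratic losses, for every admissible pair $(r,\tilde r)$: a method that we call GR2 attains it up to any additive $\epsilon$, and every smaller gap is NP-hard (Theorems 2 and 3);
2. the exact threshold $\Gamma_S$ for general smooth losses, which can be strictly larger;
3. the NP-hardness of sparse and low-rank least squares with any overhead $\alpha<\kappa$ (Corollary 3);
4. the sharp overhead $\kappa^{1-p}$ for $\ell_p$ penalties and the sharp grid refinement $\kappa$ for quantization (Corollaries 2 and 4);
5. a dichotomy for scalar regularizers: either (1) is convex for every loss in the class, or it is NP-hard to approximate (Corollary 6).

### 1.1 Background and related work

Lakhmiri, Orban and Lodi (2022) introduced SR2, a stochastic proximal method for lower semi-continuous regularizers that builds on the method of Aravkin, Baraldi and Orban (2022). Their experiments measure accuracy and sparsity, while their analysis concerns Fréchet stationarity. The two can be far apart: with the $\ell_0$ penalty, the origin is Fréchet stationary for every smooth loss.

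Sparse least squares is NP-hard (Natarajan, 1995) and hard to approximate (Foster, Karloff and Thaler, 2015). Chen, Ye and Wang (2019) prove hardness for a broad family of concave penalties. These results do not identify the best guarantee at a given conditioning.

On the positive side, hard thresholding matches the best $k$-sparse loss with $O(\kappa^2k)$ nonzeros (Jain, Tewari and Kar, 2014). For the best thresholding operator, the required overhead is $2\kappa-1$ (Liu and Barber, 2020). Axiotis and Sviridenko (2021, 2022) obtain $O(\kappa k)$ nonzeros by adaptive regularization. These bounds involve only restricted condition numbers, which are at most $\kappa$.

Axiotis and Sviridenko (2021, Conjecture 27) conjectured that no efficient method achieves $O(\kappa^{1-\eta}k)$ for a fixed $\eta>0$. The closest work to ours is that of Lin, Mirrokni and Woodruff (2026), who prove the conjecture for least squares under a randomized form of the Small-Set Expansion Hypothesis. We remove that hypothesis, find the exact constant, and treat general regularizers.

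### 1.2 Motivation and proposed approach

The optimal value of the SR2 subproblem, viewed as a function of the current point, is the forward–backward envelope (Themelis, Stella and Patrinos, 2018). For a quadratic loss, it splits into a convex quadratic and a sum of continuous functions of affine forms. A semidefinite program can optimize the first two moments of those forms. We sample a Gaussian with these moments, rescale it, and take one proximal step. A minimax argument over the random scale then turns the worst case of this procedure into a hardness reduction.

Several ingredients are borrowed. Gaussian rounding goes back to Goemans and Williamson (1995) and Nesterov (1998). Park and Boyd (2018) use it for integer least squares, and Dong, Chen and Linderoth (2015) study semidefinite relaxations of $\ell_0$ regression. Raghavendra (2008) showed, for constraint satisfaction and under the Unique Games Conjecture, that the limits of a relaxation can be turned into matching hardness. Encoding Smooth Label Cover as a subspace and applying a central limit theorem is due to Guruswami, Raghavendra, Saket and Wu (2016) and Briët, Regev and Saket (2017).

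The new elements are the threshold formula, the duality that supplies a matching reduction for each regularizer (Lemma 3), and the small-variance argument that gives the sharp constants (Lemma 5).

**Organization.** Section 2 recalls two tools. Section 3 defines the thresholds and GR2. Section 4 proves the matching bounds, Section 5 evaluates them for specific regularizers, and Section 6 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $q:=\frac12\|\cdot\|^2$, and $\ell:=L-\mu$. The closed convex envelope of $g$ is $g^{**}$, and $\iota_S$ is the indicator function of $S$. The class $\mathcal F$ consists of the differentiable $f$ for which $f-\mu q$ and $Lq-f$ are convex. The subclass $\mathcal Q$ consists of the quadratics in $\mathcal F$, given by their rational coefficients. The data $d,\mu,L,r,\tilde r$ are fixed, and $C$ denotes constants that depend only on them.

## 2 Overview of the SR2 step and Smooth Label Cover

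With a full batch, regularization parameter $L$ and regularizer $\tilde{\mathcal R}$, the SR2 subproblem at $z$ is

$$
\tilde U(z):=\min_x\ f(z)+\nabla f(z)^T(x-z)+\tfrac L2\|x-z\|^2+\tilde{\mathcal R}(x). \tag{3}
$$

Let $x^+(z)$ be a minimizer, and define $U$ in the same way with $\mathcal R$. For $f\in\mathcal F$, the model majorizes $f$ and is exact at $z$. Hence

$$
\tilde F(x^+(z))\le\tilde U(z)\le\tilde F(z),\qquad U(z)\le F(z). \tag{4}
$$

A Smooth Label Cover instance consists of a regular graph $(V,E)$ and, for each edge $uv$, two maps $\rho_{uv},\rho_{vu}:\{1,\dots,K\}\to\{1,\dots,K'\}$. A labeling $(i_v)_{v\in V}$ satisfies the edge $uv$ if $\rho_{uv}(i_u)=\rho_{vu}(i_v)$. The following is the only hardness result that we import.

**Theorem 1** (Guruswami et al., 2016; see also Briët et al., 2017). *For every $\zeta>0$ there is an integer $D$ such that, for every $\nu>0$, there are integers $K,K'$ and a polynomial-time reduction from 3SAT to Smooth Label Cover with the following properties.*

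- *If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies less than a fraction $\zeta$ of them.*
- *For every vertex $v$ and labels $i\ne i'$, at most a fraction $\nu$ of the edges $vu$ at $v$ have $\rho_{vu}(i)=\rho_{vu}(i')$.*
- *Every fiber of every map $\rho_{vu}$ has at most $D$ elements.*
- *Every set of $\beta|V|$ vertices spans at least $\frac12\beta^2|E|$ edges.*

## 3 Gaussian quadratic regularization: GR2

The next assumption is in force throughout.

**Assumption 1.** The numbers $\mu<L$ are rational and $L>0$. The functions $r,\tilde r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ are proper and lower semi-continuous. For some $c_0>0$ and $C_0$, both $r+\mu q$ and $\tilde r+\mu q$ are at least $c_0\|\cdot\|^2-C_0$.

The growth condition holds if $\mu>0$ and the regularizers are bounded below. It also holds for every $\mu$, and hence for nonconvex losses, if their domains are bounded.

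The regularizers enter the analysis through the envelope

$$
e(w):=\min_{t\in\mathbb R^d}\ r(t)+\tfrac\mu2\|t\|^2+\tfrac\ell2\|t-w\|^2 \tag{5}
$$

and through $\tilde e$, defined likewise from $\tilde r$. The next assumption is needed only for statements about running times of algorithms. It holds for the explicit regularizers of Section 5.

**Assumption 2.** Given rational $w$ and $\delta>0$, one can compute $e(w)$ and $\tilde e(w)$ to within $\delta$, together with a point attaining $\tilde e(w)$ to within $\delta$, in time polynomial in $\|w\|$, $1/\delta$ and the input length.

**Definition 3.1.** For a finitely supported random vector $W$ in $\mathbb R^d$, let $G_W$ be a centered Gaussian with the same covariance, and set

$$
\varphi_W(s):=\mathbb E\,\tilde e(\mathbb EW+sG_W)-\mathbb E\,e(W),\qquad s\ge0.
$$

Let $\Pi$ be the set of probability measures $\pi$ on $[0,\infty)$ with $\int s^2\,d\pi\le1$. The *quadratic threshold* and the *smooth threshold* are

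$$
\Gamma_Q:=\inf_{\pi\in\Pi}\ \sup_W\int\varphi_W\,d\pi,\qquad \Gamma_S:=\sup_W\varphi_W(0). \tag{6}
$$

Taking $\pi$ concentrated at zero gives $\Gamma_Q\le\Gamma_S$. Either threshold may be $+\infty$.

**Lemma 1.** *The envelopes $e,\tilde e$ are finite and bounded below, and both satisfy*

$$
|e(w)-e(w')|\le C(1+\|w\|+\|w'\|)\|w-w'\|. \tag{7}
$$

*The infimum in (6) is attained at some $\pi^*\in\Pi$. Moreover, $\Gamma_S=\sup(\tilde e-e^{**})$, and with $\psi:=(r+\mu q)^{**}$,*

$$
e^{**}(w)=\min_t\ \psi(t)+\tfrac\ell2\|t-w\|^2. \tag{8}
$$

*Proof.* A minimizer $t$ in (5) exists and satisfies $c_0\|t\|^2-C_0\le e(w)\le C(1+\|w\|^2)$. Thus $\|t\|\le C(1+\|w\|)$. Using $t$ as a candidate for $e(w')$, and then exchanging $w$ and $w'$, gives (7).

Each $\varphi_W$ is therefore continuous and bounded below, so $\pi\mapsto\int\varphi_W\,d\pi$ is weakly lower semi-continuous. The same holds for the supremum over $W$. The set $\Pi$ is tight and weakly closed, hence compact, and $\pi^*$ exists.

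Since $e$ is finite and bounded below, $e^{**}(m)=\inf\{\mathbb E e(W):\mathbb EW=m\}$. This gives the formula for $\Gamma_S$.

The right side of (8) is a finite convex minorant of $e$, so it is at most $e^{**}$. Conversely, for each $u$, the function $t\mapsto e^{**}(t+u)-\frac\ell2\|u\|^2$ is a closed convex minorant of $r+\mu q$, so it is at most $\psi$. ∎

For $f\in\mathcal F$, set

$$
h:=f-\mu q,\qquad w(z):=z-\tfrac1\ell\nabla h(z),\qquad Q(z):=h(z)-\tfrac1{2\ell}\|\nabla h(z)\|^2.
$$

The smooth part of the model in (3) equals $Q(z)+\mu q(x)+\frac\ell2\|x-w(z)\|^2$. Minimizing block by block yields

$$
U(z)=Q(z)+\sum_je(w_j(z)),\qquad \tilde U(z)=Q(z)+\sum_j\tilde e(w_j(z)). \tag{9}
$$

Now let $f\in\mathcal Q$. The map $w$ is affine. The Hessian of $Q$ is $M-M^2/\ell$, where $0\preceq M:=\nabla^2h\preceq\ell I$, so $Q$ is convex. Consider the relaxation

$$
\min\ \mathbb E\,Q(z)+\sum_j\mathbb E\,e(W_j)\quad\text{s.t. $W_j$ and $w_j(z)$ have the same first two moments for all $j$.} \tag{10}
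$$

The variables are the laws of the $W_j$ and the moments $\bar z=\mathbb Ez$ and $S=\mathbb Ezz^T$, with $S\succeq\bar z\bar z^T$. The objective and the moment constraints are affine in these variables. Once the $W_j$ are restricted to a finite grid, (10) is a semidefinite program. The grid and tolerances are specified in the proof of Theorem 2.

> **Algorithm 1: GR2.** Input: $f\in\mathcal Q$ and $\delta>0$ with $1/\delta$ an integer.
>
> 1. Solve the discretization of (10) with mesh $\delta$ to obtain $(\bar z,S)$.
> 2. Draw $G\sim\mathcal N(0,S-\bar z\bar z^T)$.
> 3. Choose $s\in\{0,\delta,2\delta,\dots,1/\delta\}$ to minimize $\tilde U(\bar z+sG)$.
> 4. Return $x^+(\bar z+sG)$.

The method needs neither $\Gamma_Q$ nor $\pi^*$.

## 4 Approximation analysis

We first show that both thresholds are attainable.

**Theorem 2.** *Let $\epsilon\in(0,1)$.*

*(a) Under Assumption 2, for $f\in\mathcal Q$ and a suitable $\delta$, GR2 returns $x$ with*
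$$\mathbb E\tilde F(x)\le\min F+n\Gamma_Q+\epsilon,$$
*in time polynomial in the input length, $\|\nabla f(0)\|$ and $1/\epsilon$.*

*(b) Let $f\in\mathcal F$, and let $z$ minimize the convex function $h(z)+\sum_j\psi(z_j)$ to within $\epsilon$. Then*
$$\tilde F(x^+(z))\le\min F+n\Gamma_S+\epsilon.$$

*Proof.* (a) We may assume $\Gamma_Q<\infty$ and $f(0)=0$. Write $P$ for quantities bounded by a polynomial in $n$ and $\|\nabla f(0)\|$, independently of $\delta$. We have

$$F(x)\ge c_0\|x\|^2-\|\nabla f(0)\|\|x\|-C_0n.$$

Comparing with a point whose blocks all equal a fixed element of $\operatorname{dom}r$ shows that $F$ has a minimizer $x^*$ of norm at most $B:=C(\sqrt n+\|\nabla f(0)\|)$.

To discretize (10), impose $\operatorname{tr}S\le B^2$. Restrict each $W_j$ to the points of $\delta\mathbb Z^d$ in a cube of size $P$, large enough to contain the nearest grid point to $w_j(z)$ whenever $\|z\|\le B$. Allow an error $P\delta$ in the moment constraints.

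The deterministic choice $z=x^*$, with $W_j$ the grid point nearest to $w_j(x^*)$, is feasible. By (4), (7) and (9), its value is at most $\min F+P\delta$. After doubling the tolerance, the feasible set is bounded and contains a ball of radius $\delta/P$ in its affine hull. The ellipsoid method therefore finds a feasible solution of value at most $\min F+P\delta$, in time polynomial in the input length, $P$ and $1/\delta$.

For that solution, let $\Phi(s):=\mathbb E\,\tilde U(\bar z+sG)$. Put $G_j:=w_j(\bar z+G)-w_j(\bar z)$ and $\Delta:=\mathbb EQ(\bar z+G)-Q(\bar z)$. Convexity of $Q$ gives $\Delta\ge0$, and (9) gives

$$
\Phi(s)=Q(\bar z)+s^2\Delta+\sum_j\mathbb E\,\tilde e(w_j(\bar z)+sG_j).
$$

The vectors $w_j(\bar z)$ and $\mathbb EW_j$ differ by at most $P\delta$. So do the covariances of $G_j$ and $W_j$, and hence their square roots differ by at most $P\sqrt\delta$. Coupling the two Gaussians through these square roots and using (7),

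$$
\Phi(s)\le Q(\bar z)+s^2\Delta+\sum_j\big(\mathbb Ee(W_j)+\varphi_{W_j}(s)\big)+P(1+s^2)\sqrt\delta.
$$

Integrate against $\pi^*$. Since $\Delta\ge0$ and $\int s^2d\pi^*\le1$,

$$
\int\Phi\,d\pi^*\le\min F+n\Gamma_Q+P\sqrt\delta. \tag{11}
$$

Rounding a scale $s\le1/\delta$ down to the grid changes $\Phi(s)$ by at most $P(1+s)\delta$. Replacing a scale $s>1/\delta$ by zero increases $\Phi$ by at most $P$, because $\tilde e$ is bounded below, and such scales have mass at most $\delta^2$. Thus some grid scale satisfies the bound in (11), with a larger $P$.

By (4) and step 3, $\mathbb E\tilde F(x)$ is at most the minimum of $\Phi$ over the grid. Choose $\delta$ so that $P\sqrt\delta\le\epsilon/2$. By (7), performing the sampling and the evaluations to inverse polynomial precision adds at most $\epsilon/2$.

(b) Since $z-w(z)=\nabla h(z)/\ell$, taking $t=z_j$ in (8) gives

$$
Q(z)+\sum_je^{**}(w_j(z))\le h(z)+\sum_j\psi(z_j)\le\min F+\epsilon.
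$$

The claim follows from (4), (9) and $\tilde e\le e^{**}+\Gamma_S$. ∎

The problem in (b) is a convex composite finite sum, to which standard stochastic proximal methods apply.

We now turn to hardness. The first lemma is the decoding argument of Briët et al. (2017), in the form that we need.

**Lemma 2.** *For every $\beta\in(0,1)$ there are an integer $K$ and a polynomial-time map from 3SAT formulas to rational subspaces $\mathcal H\subseteq(\mathbb R^K)^V$ such that:*

- *if the formula is satisfiable, there is $a\in\mathcal H$ for which every $a_v$ is a standard basis vector;*
- *otherwise, for every $a\in\mathcal H$, fewer than $\beta|V|$ vertices satisfy both $\|a_v\|_\infty\ge\beta$ and $\|a_v\|\le1/\beta$.*

*Proof.* Apply Theorem 1 with $\zeta=\beta^{10}/64$ and then $\nu=\beta^{10}/(1024D^4)$. Define $\mathcal H$ by the equations

$$
\sum_{i\in\rho_{uv}^{-1}(k)}a_{u,i}=\sum_{i\in\rho_{vu}^{-1}(k)}a_{v,i}\qquad(uv\in E,\ 1\le k\le K').
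$$

The basis vectors of a labeling that satisfies all edges solve these equations.

Suppose that, for some $a\in\mathcal H$, a set $V_0$ of at least $\beta|V|$ vertices satisfies both inequalities. For $v\in V_0$, call a label $i$ *visible* if $|a_{v,i}|\ge\beta/(4D)$ and *large* if $|a_{v,i}|\ge\beta/2$. There are at most $16D^2/\beta^4$ visible labels, and between $1$ and $4/\beta^4$ large labels.

Call an edge inside $V_0$ *good* if each of its two maps is injective on the visible labels of the corresponding endpoint. The fraction of all edges that are good is at least

$$\tfrac12\beta^2-\nu(16D^2/\beta^4)^2=\tfrac14\beta^2.$$

On a good edge $uv$, choose $i$ with $|a_{u,i}|\ge\beta$. The other labels in its fiber are not visible, so the sum over that fiber has magnitude at least $3\beta/4$. The corresponding fiber at $v$ has the same sum. It contains at most one visible label, and its other labels contribute at most $\beta/4$. It therefore contains a large label.

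Give each vertex of $V_0$ an independent uniformly random large label. Each good edge is satisfied with probability at least $\beta^8/16$. Some labeling thus satisfies at least a fraction $\zeta$ of the edges, so the formula is satisfiable. ∎

The next lemma extracts from (6) a finite certificate that works against all scales at once.

**Lemma 3.** *Let $\gamma<\Gamma_Q$. There are finitely supported $W_1,\dots,W_T$, weights $\theta_\tau\ge0$ summing to one, and $c>0$ such that*

$$
\sum_{\tau=1}^T\theta_\tau\varphi_{W_\tau}(s)+c(s^2-1)\ge\gamma\qquad\text{for all }s\ge0. \tag{12}
$$

*The weights, $c$, and all atoms and probabilities of the $W_\tau$ can be taken rational.*

*Proof.* Fix $\gamma'\in(\gamma,\Gamma_Q)$. The sets $\{\pi\in\Pi:\int\varphi_W\,d\pi>\gamma'\}$ are open and cover the compact set $\Pi$. Let $W_1,\dots,W_T$ index a finite subcover. The convex hull of the curve

$$s\mapsto(\varphi_{W_1}(s),\dots,\varphi_{W_T}(s),s^2)$$

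is then disjoint from $(-\infty,\gamma']^T\times(-\infty,1]$. Separating these two convex sets gives a nonzero $(\theta,c)\ge0$ with

$$
\sum_\tau\theta_\tau\varphi_{W_\tau}(s)+cs^2\ge\gamma'\sum_\tau\theta_\tau+c\qquad(s\ge0).
$$

The case $s=0$ excludes $\theta=0$, so we may normalize $\sum_\tau\theta_\tau=1$. Increase $c$ by $(\gamma'-\gamma)/2$. Then $c>0$, and the infimum over $s$ of the left side of (12) is strictly greater than $\gamma$.

Because $c>0$ and $\tilde e$ is bounded below, that infimum can be restricted to a fixed bounded interval for all nearby data. It is therefore continuous in the data, and a small perturbation makes them rational. ∎

Given this certificate and an integer $K$, draw $\tau$ with law $\theta$. Conditionally on $\tau$, let $m_\tau$ be the mean of $W_\tau$, and draw independent copies $\omega_1,\dots,\omega_K$ of $W_\tau-m_\tau$. For $a\in\mathbb R^K$, define

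$$
Y(a):=m_\tau+\sum_{i=1}^Ka_i\omega_i,\qquad J(a):=\mathbb E\,e(Y(a))+c\|a\|^2, \tag{13}
$$

and define $\tilde J$ likewise with $\tilde e$. At every standard basis vector, $J$ takes the value

$$\Lambda:=\sum_\tau\theta_\tau\,\mathbb Ee(W_\tau)+c.$$

**Lemma 4.** *Suppose (12) holds with $c>0$. For every $\eta>0$ there is $\beta>0$, independent of $K$, such that $\tilde J(a)\ge\Lambda+\gamma-\eta$ whenever $\|a\|_\infty<\beta$ or $\|a\|>1/\beta$.*

*Proof.* Otherwise there are vectors $a^k$, of possibly different lengths, that violate the claim for $\beta=1/k$. Since $\tilde J(a)\ge c\|a\|^2+\inf\tilde e$, their norms are bounded. Hence $\|a^k\|_\infty\to0$, and along a subsequence $\|a^k\|\to s$.

Conditionally on $\tau$, the summands $a^k_i\omega_i$ are independent, centered and uniformly small. By the Lindeberg–Feller theorem, $Y(a^k)$ converges in law to $m_\tau+sG_{W_\tau}$. As $\tilde e$ is continuous and bounded below,

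$$
\liminf_k\tilde J(a^k)\ge\sum_\tau\theta_\tau\big(\mathbb Ee(W_\tau)+\varphi_{W_\tau}(s)\big)+cs^2\ge\Lambda+\gamma,
$$

a contradiction. ∎

**Theorem 3.** *(a) For every $\gamma<\Gamma_Q$ there are a number $\Lambda$ and a polynomial-time map from 3SAT formulas to losses $f\in\mathcal Q$ such that*

$$
\text{satisfiable}\ \Rightarrow\ \min F\le\Lambda n,\qquad\quad \text{unsatisfiable}\ \Rightarrow\ \min\tilde F\ge(\Lambda+\gamma)n.
$$

*(b) For every $\gamma<\Gamma_S$, the same holds with losses $f\in\mathcal F$ whose values and gradients are computable in polynomial time.*

*In both cases, $f\ge\mu q$ and $\|\nabla f(0)\|=O(\sqrt n)$.*

*Proof.* (a) Choose $\eta>0$ with $\gamma+2\eta<\Gamma_Q$, and apply Lemmas 3 and 4 with $\gamma+2\eta$ in place of $\gamma$. Decrease $\beta$ until $\beta<1$ and $\beta\,|\Lambda+\gamma+\eta-\inf\tilde e|\le\eta$. Then obtain $K$ and $\mathcal H$ from Lemma 2.

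All probabilities in (13) are rational. We can therefore realize $(\tau,\omega_1,\dots,\omega_K)$ on a uniform probability space $\Omega$ whose size is a constant independent of the formula. Index the blocks of $x$ by $(v,o)\in V\times\Omega$, so that $n=|V||\Omega|$. Define $f:=\mu q+h$, where

$$
h(x):=\min_{a\in\mathcal H}\ \sum_{v\in V}\sum_{o\in\Omega}\Big(\tfrac\ell2\|x_{v,o}-Y(a_v)(o)\|^2+c\|a_v\|^2\Big). \tag{14}
$$

The function $h$ is a nonnegative convex quadratic, and Gaussian elimination computes its rational coefficients in polynomial time. Also, $\ell q-h$ is a supremum of affine functions, hence convex. Thus $f\in\mathcal Q$. Taking $a=0$ gives $h(0)=O(n)$, so $\|\nabla f(0)\|^2\le2\ell h(0)=O(n)$.

Minimizing over $x$ before $a$ gives

$$
\min F=|\Omega|\min_{a\in\mathcal H}\sum_vJ(a_v),\qquad \min\tilde F=|\Omega|\min_{a\in\mathcal H}\sum_v\tilde J(a_v).
$$

For a satisfiable formula, the basis vectors of Lemma 2 show that $\min F\le\Lambda n$.

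For an unsatisfiable formula, fix any $a\in\mathcal H$. By Lemmas 2 and 4, $\tilde J(a_v)\ge\Lambda+\gamma+\eta$ at all but a fraction $\beta$ of the vertices. At the others, $\tilde J(a_v)\ge\inf\tilde e$. By the choice of $\beta$, the average is at least $\Lambda+\gamma$.

(b) Choose one $W$ with rational data and $\varphi_W(0)>\gamma$. Use (13) and (14) with $T=1$ and $c=0$, and add the constraints $\|a_v\|_1\le1$ to (14). Now $h$ is $\ell/2$ times the squared distance to a nonempty polytope. Hence $f\in\mathcal F$, and its values and gradients are computed by convex quadratic programming. The satisfiable case and the bound on $\nabla f(0)$ are unchanged.

In the unsatisfiable case, Lemma 2 gives $\|a_v\|^2\le\|a_v\|_\infty\|a_v\|_1<\beta$ at all but a fraction $\beta$ of the vertices. At those vertices, $\mathbb E\|Y(a_v)-\mathbb EW\|^2=O(\beta)$. By (7),

$$\tilde J(a_v)\ge\tilde e(\mathbb EW)-O(\sqrt\beta)=\Lambda+\varphi_W(0)-O(\sqrt\beta),$$

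with constants independent of $K$. Since $\tilde J$ is bounded below at the remaining vertices, a small enough $\beta$ completes the proof. ∎

**Corollary 1.** *Under Assumption 2, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time method has gap $\gamma<\Gamma_Q$ on $\mathcal Q$, or gap $\gamma<\Gamma_S$ on $\mathcal F$. For deterministic methods, $\mathrm P\ne\mathrm{NP}$ suffices.*

*Proof.* Apply Theorem 3 with some $\gamma'>\gamma$ below the threshold, and run the method to obtain $x$. On these instances, $\tilde F(x)\ge c_0\|x\|^2-C_0n$.

If the formula is satisfiable, (2) and Markov's inequality show that, with probability at least a positive constant,

$$\tilde U(x)\le\tilde F(x)\le\big(\Lambda+\tfrac12(\gamma+\gamma')\big)n.$$

In that event $\|x\|=O(\sqrt n)$. If the formula is unsatisfiable, (4) gives $\tilde U(x)\ge(\Lambda+\gamma')n$ for every $x$. Checking the norm of $x$ and evaluating $\tilde U(x)$ approximately therefore decides 3SAT with one-sided error, and with no error if the method is deterministic. ∎

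The hard instances have $\|\nabla f(0)\|=O(\sqrt n)$, so they lie in the range where GR2 runs in polynomial time. The two bounds match.

## 5 Applications

Table 1 collects the thresholds derived in this section. Its first three rows assume $\mu>0$.

| $r$ | $\tilde r$ | Result |
|---|---|---|
| $\lambda\lvert t\rvert^p$, $0\le p<1$ | $r/\alpha$ | gap $0$ attainable exactly when $\alpha\ge\kappa^{1-p}$ |
| $\iota_{\mathbb Z}$ | $\iota_{\mathbb Z/b}$, $b\in\mathbb N$ | gap $0$ attainable exactly when $b\ge\kappa$ |
| $\lambda\lvert t\rvert^0$ | $r$ | $\Gamma_S=\lambda(\sqrt\kappa-1)/(\sqrt\kappa+1)$ |
| $\iota_{\{-1,1\}}$ | $r$ | $\Gamma_S=\ell/2$ and $\Gamma_Q=(1-2/\pi)\ell/2$ |

*Table 1: Exact thresholds, with the convention $|0|^0=0$. The first two rows hold on both $\mathcal Q$ and $\mathcal F$, up to an arbitrary additive $\epsilon$.*

A Gaussian perturbation of small variance cannot exploit nonconvexity that lies far away, whereas a rare large jump with the same variance can. The next lemma makes this precise.

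**Lemma 5.** *Suppose that $\tilde e(m)\ge e(m)$ and $\tilde e(m)>e^{**}(m)$ at some point $m$. Suppose also that, for some $y$ and $\eta>0$,*
$$\tilde e(m+u)\ge\tilde e(m)+y^Tu\qquad\text{whenever }\|u\|\le\eta.$$
*Then $\Gamma_Q>0$.*

*Proof.* Since $\tilde e$ is bounded below, there is $C_1$ such that, for all $u$,

$$\tilde e(m+u)\ge\tilde e(m)+y^Tu-C_1\|u\|^2\,\mathbf 1\{\|u\|>\eta\}.$$

Choose $W$ with mean $m$ and $\Delta:=\tilde e(m)-\mathbb Ee(W)>0$. Let $W^\delta$ be a copy of $W$ with probability $\delta$, and $m$ otherwise. It has mean $m$ and covariance $\delta\operatorname{Cov}W$, and $\mathbb Ee(W^\delta)\le\tilde e(m)-\delta\Delta$. With $s\sim\pi^*$ independent of $G_W$,

$$
\Gamma_Q\ge\int\varphi_{W^\delta}\,d\pi^*\ge\delta\Big(\Delta-C_1\,\mathbb E\big[\|sG_W\|^2\,\mathbf 1\{\|sG_W\|>\eta/\sqrt\delta\}\big]\Big).
$$

The last expectation tends to zero with $\delta$, because $\mathbb E\|sG_W\|^2<\infty$. ∎

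From now on, $d=1$. For $\sigma>0$, let $r_\sigma:=(r+\sigma q)^{**}-\sigma q$ be the proximal hull of $r$ (Rockafellar and Wets, 1998), and set

$$\chi_\sigma(r):=\inf_{t>0}\Big(\frac{r(t)}t+\frac{\sigma t}2\Big).$$

**Lemma 6.** *Let $\mu>0$, and let $r,\tilde r$ be even, nonnegative and zero at the origin.*

*(a) If $\tilde r_L\le r_\mu$, then $\Gamma_S\le0$.*

*(b) If $\chi_L(\tilde r)>\chi_\mu(r)$, then $\Gamma_Q>0$.*

*Proof.* Expanding the square in (5) gives

$$\tilde e(w)=\tfrac\ell2w^2+\min_t\big(\tilde r(t)+\tfrac L2t^2-\ell wt\big). \tag{15}$$

(a) By (15), replacing $\tilde r$ with $\tilde r_L$ does not change $\tilde e$. Since $\tilde r_L+\mu q\le r_\mu+\mu q=\psi$, (8) gives $\tilde e\le e^{**}$.

(b) Choose $m$ with $\chi_\mu(r)<\ell m<\chi_L(\tilde r)$. By (15), $\tilde e(w)=\frac\ell2w^2$ near $m$. Taking $t=0$ in (5) gives $e(m)\le\frac\ell2m^2$.

There is $t>0$ with $r(t)+\frac\mu2t^2<\ell mt$. By (8) and the convexity of $\psi$, for small $\delta>0$,

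$$e^{**}(m)\le\delta\big(r(t)+\tfrac\mu2t^2\big)+\tfrac\ell2(m-\delta t)^2<\tfrac\ell2m^2.$$

Lemma 5 now applies. ∎

### 5.1 Results on sparsity

**Corollary 2.** *Let $\mu,\lambda,\alpha>0$, $0\le p<1$, $r(t)=\lambda|t|^p$ and $\tilde r=r/\alpha$. If $\alpha\ge\kappa^{1-p}$, then $\Gamma_S\le0$. If $\alpha<\kappa^{1-p}$, then $\Gamma_Q>0$.*

*Proof.* Rescaling $t$ shows that $\chi_\sigma(r)$ is a positive multiple of $(\lambda\sigma^{1-p})^{1/(2-p)}$, with a factor depending only on $p$. Thus Lemma 6(b) applies when $\alpha<\kappa^{1-p}$.

For the other claim, it suffices to treat $\alpha=\kappa^{1-p}$. Then $\tilde r(t)=r(\kappa t)/\kappa$, and hence $\tilde r_L(t)=r_\mu(\kappa t)/\kappa$. Let $t_0:=(2\lambda(1-p)/\mu)^{1/(2-p)}$. The line $\chi_\mu(r)t$ is tangent to $r+\mu q$ at $t_0$, and $r+\mu q$ is convex on $[t_0,\infty)$. Therefore

$$r_\mu(t)=\chi_\mu(r)t-\tfrac\mu2t^2\ \text{ on }[0,t_0],\qquad r_\mu(t)=\lambda t^p\ \text{ on }[t_0,\infty).$$

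The two pieces are concave and have the same derivative at $t_0$. So $r_\mu$ is concave on $[0,\infty)$ and vanishes at zero, which gives $r_\mu(\kappa t)/\kappa\le r_\mu(t)$. Apply Lemma 6(a). ∎

The case $p=0$ settles the constrained problem as well.

**Corollary 3.** *Fix a rational $\kappa>1$ and $1\le\alpha<\kappa$. There is $\gamma>0$ for which the following task is NP-hard. Given $k$ and rational $A\in\mathbb R^{N\times n}$, $y\in\mathbb R^N$ with $I\preceq A^TA\preceq\kappa I$, find $x$ such that*

$$
\|x\|_0\le\alpha k,\qquad \tfrac12\|Ax-y\|^2\le\min_{\|z\|_0\le k}\tfrac12\|Az-y\|^2+\gamma n.
$$

*A polynomial-time method that succeeds with probability $2/3$ would imply $\mathrm{NP}=\mathrm{RP}$. The same holds for least squares over $n\times n$ matrices, with rank in place of $\|\cdot\|_0$.*

*Proof.* Take $\mu=1$, $L=\kappa$, $r=|\cdot|^0$ and $\tilde r=r/\alpha$. By Corollary 2, Theorem 3(a) applies with some gap $2\gamma>0$.

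We first write the resulting $f$ as a rational least-squares loss. Gaussian elimination expresses its Hessian as $\sum_id_iu_iu_i^T$ with rational $u_i$ and positive rational $d_i$. As in Lin et al. (2026), a positive fraction $a/b=ab/b^2$ is a sum of $O(1+\log ab)$ rational squares, read from the binary expansion of $ab$. This yields a rational $A$ with $A^TA=\nabla^2f$. With $y:=-A(A^TA)^{-1}\nabla f(0)$, the loss $f$ equals $\frac12\|Ax-y\|^2$ up to a constant.

Solve the task for each $k=0,\dots,n$. If the formula is satisfiable and $k$ is the support size of a minimizer of $F$, the output has $\tilde F(x)\le(\Lambda+\gamma)n$. If the formula is unsatisfiable, every $x$ has $\tilde F(x)\ge(\Lambda+2\gamma)n$. This decides 3SAT.

For matrices, define $\hat f(X):=f(x)+\frac L2\|X-\operatorname{Diag}x\|_F^2$, where $x$ is the diagonal of $X$. Its Hessian has spectrum in $[\mu,L]$, and its minimum over rank at most $k$ is at most the best $k$-sparse value of $f$. Given $X$ of rank $k'$ and diagonal $x$, consider

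$$X'\mapsto f(x)+\langle\operatorname{Diag}\nabla f(x),X'-\operatorname{Diag}x\rangle+\tfrac L2\|X'-\operatorname{Diag}x\|_F^2.$$

This function equals $\hat f(X)$ at $X$, and it majorizes $f$ on diagonal matrices. By the Eckart–Young theorem, it has a diagonal minimizer over rank at most $k'$, obtained by hard thresholding $x-\nabla f(x)/L$. We thus get a $k'$-sparse vector of loss at most $\hat f(X)$, which reduces the sparse task to the matrix task. ∎

Restricted condition numbers are at most $\kappa$, and for any fixed $C_1$ and $\eta\in(0,1]$ we have $C_1\kappa^{1-\eta}<\kappa$ once $\kappa$ is large. Corollary 3 therefore proves the conjecture of Axiotis and Sviridenko, assuming $\mathrm{NP}\ne\mathrm{RP}$.

The sparsity bound is sharp, as one sees by rounding the standard perspective relaxation (see Dong et al., 2015). Minimize the convex function

$$f(z)+\tfrac\mu2\sum_jz_j^2(1/p_j-1)\qquad\text{over } z\in\mathbb R^n,\ p\in[0,1]^n,\ \textstyle\sum_jp_j\le k,$$

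where $p_j=0$ forces $z_j=0$. Its minimum is at most the best $k$-sparse loss. Systematic sampling selects at most $\lceil\kappa k\rceil$ coordinates with inclusion probabilities $p_j':=\min(1,\kappa p_j)$. Set $x_j:=z_j/p_j'$ on those coordinates and zero elsewhere. Then $\mathbb Ex=z$, and

$$\mathbb Ef(x)\le f(z)+\tfrac L2\sum_jz_j^2(1/p_j'-1)\le f(z)+\tfrac\mu2\sum_jz_j^2(1/p_j-1).$$

For the third row of Table 1, we have $e(w)=\min\{\frac\ell2w^2,\ \lambda+\frac\ell{2\kappa}w^2\}$. On $w>0$, the common tangent touches the two parabolas at $w_0$ and $\kappa w_0$, where $\frac\ell2w_0^2=\lambda/(\kappa-1)$. The difference $e-e^{**}$ is largest at their crossing point $\sqrt\kappa\,w_0$, where it equals $\frac\ell2w_0^2(\sqrt\kappa-1)^2$. This is the stated value of $\Gamma_S$.

### 5.2 Results on quantization

**Corollary 4.** *Let $\mu>0$, $r=\iota_{\mathbb Z}$ and $\tilde r=\iota_{\mathbb Z/b}$ for an integer $b\ge1$. If $b\ge\kappa$, then $\Gamma_S\le0$. If $b<\kappa$, then $\Gamma_Q>0$.*

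*Proof.* We have $\chi_\mu(r)=\mu/2$ and $\chi_L(\tilde r)=L/(2b)$, so Lemma 6(b) gives the second claim.

Let $g(t):=u(1-u)$, where $u$ is the distance from $t$ to $\mathbb Z$. Since $u(1-u)$ is concave and increasing on $[0,\frac12]$ and vanishes at zero, $g$ is subadditive. For $b\ge\kappa$,

$$\tilde r_L(t)=\frac L{2b^2}g(bt)\le\frac L{2b}g(t)\le\frac\mu2g(t)=r_\mu(t).$$

Apply Lemma 6(a). ∎

In this sense, matching the best quantized model efficiently costs $\log_2\lceil\kappa\rceil$ extra bits of precision per weight.

The next example allows nonconvex losses and shows that the two thresholds can differ. Its constant $2/\pi$ is the one found by Nesterov (1998) and Briët et al. (2017) for maximizing a positive semidefinite form over the hypercube.

**Corollary 5.** *For $r=\tilde r=\iota_{\{-1,1\}}$, we have $\Gamma_S=\ell/2$ and $\Gamma_Q=(1-2/\pi)\ell/2$.*

*Proof.* Here $e(w)=\frac\mu2+\frac\ell2(|w|-1)^2$, which gives $\Gamma_S$. If $W$ has mean $m$ and variance $\sigma^2$, and $Z$ is standard normal, then

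$$\tfrac2\ell\varphi_W(s)=\sigma^2(s^2-1)+2\mathbb E|W|-2\mathbb E|m+s\sigma Z|.$$

For a uniform sign $W$, this equals $s^2+1-2s\sqrt{2/\pi}\ge1-2/\pi$ at every $s$. That proves the lower bound on $\Gamma_Q$.

For the upper bound, take $s=\sqrt{2/\pi}$. The even function $g(m):=\sqrt{m^2+1}-\mathbb E|m+sZ|$ has derivative

$$g'(m)=\int_0^m\big((1+u^2)^{-3/2}-\exp(-\pi u^2/4)\big)\,du.$$

Both terms of the integrand have integral one on $[0,\infty)$. The integrand is first negative and then positive, because $\frac32\log(1+v)-\frac\pi4v$ is concave, vanishes at zero and has positive slope there. Hence $g'\le0$ on $[0,\infty)$, and $g\le g(0)=1-2/\pi$. Using $\mathbb E|W|\le\sqrt{m^2+\sigma^2}$, we conclude that

$$\tfrac2\ell\varphi_W(s)\le(1-2/\pi)(2\sigma-\sigma^2)\le1-2/\pi.\qquad∎$$

### 5.3 Results on general scalar regularizers

**Corollary 6.** *Let $d=1$ and $\tilde r=r$. If $r+\mu q$ is convex, then (1) is convex for every $f\in\mathcal F$. Otherwise $\Gamma_Q>0$, and for some $\gamma>0$ it is NP-hard to approximate $\min F$ to within $\gamma n$, even on $\mathcal Q$.*

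*Proof.* The first claim is immediate. Suppose that $g:=r+\mu q$ is not convex, and choose $t$ with $g(t)>g^{**}(t)$. Since $g$ is lower semi-continuous and grows superlinearly, $g^{**}(t)$ is attained by a finite convex combination of values of $g$ (Rockafellar and Wets, 1998, Corollary 3.47). That combination uses points on both sides of $t$. For $y\in\partial g^{**}(t)$, these points minimize $t'\mapsto g(t')-yt'$, while $t$ does not.

Let $u(w):=e(w)-yw-\min_{w'}(e(w')-yw')$. By (5), the zeros of $u$ are exactly those minimizers, translated by $y/\ell$. So there are zeros $w_1<w_2$ with $u>0$ between them. Using the candidate $w_1-y/\ell$ in (5) also gives $u(w)\le\frac\ell2(w-w_1)^2$.

Let $\bar w:=(w_1+w_2)/2$. For small $\eta>0$, the function $u(w)-\eta(w-w_1)$ is zero at $w_1$, negative just to its right, and positive at $\bar w$. It therefore has a local minimizer $m\in(w_1,\bar w)$. Near $m$, the function $e$ has an affine minorant that is exact at $m$, and $e(m)>e^{**}(m)$. Lemma 5 and Theorem 3 finish the proof. ∎

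## 6 Conclusion

The best objective guarantee available in polynomial time for (1) is determined by the two curvature bounds and the envelopes of the regularizers. It is attained by one quadratic regularization step, taken from a suitably chosen point. Access to the coefficients of a quadratic loss improves the guarantee for binary weights. It does not reduce the overhead needed for $\ell_p$ sparsity or for grid refinement.

These are worst-case results for a fixed block size and known curvature bounds. The reductions have very large constants, and GR2 solves a semidefinite program, so we do not propose it as a training method for large networks. Two questions remain open: a closed form for $\Gamma_Q$ when $\tilde r=r$ is the $\ell_0$ penalty, and the thresholds for general regularizers that couple many blocks.

## References

- A. Y. Aravkin, R. Baraldi and D. Orban. A proximal quasi-Newton trust-region method for nonsmooth regularized optimization. *SIAM J. Optim.*, 2022.
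- K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021.
- K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. *ICML*, 2022. arXiv:2204.08274.
- J. Briët, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.
- Y. Chen, Y. Ye and M. Wang. Approximation hardness for a class of sparse optimization problems. *JMLR*, 2019.
- H. Dong, K. Chen and J. Linderoth. Regularization vs. relaxation: a conic optimization perspective of statistical variable selection. arXiv:1510.06083, 2015.
- D. Foster, H. Karloff and J. Thaler. Variable selection is hard. *COLT*, 2015.
- M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.
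- V. Guruswami, P. Raghavendra, R. Saket and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 2016.
- P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*, 2014.
- D. Lakhmiri, D. Orban and A. Lodi. A stochastic proximal method for nonsmooth regularized finite sum optimization. arXiv:2206.06531, 2022.
- H. Lin, V. Mirrokni and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- H. Liu and R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference*, 2020. arXiv:1804.08841.
- B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 1995.
- Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.
- J. Park and S. Boyd. A semidefinite programming method for integer convex quadratic minimization. *Optim. Lett.*, 2018.
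- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
- R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
- A. Themelis, L. Stella and P. Patrinos. Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. *SIAM J. Optim.*, 2018.
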